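# Making More Data Harmless to Every Agent Costs a Factor of $\widetilde\Theta(\sqrt K)$ in Multiclass Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a forecaster promise that one more i.i.d. observation never hurts anyone who acts on its forecasts? Dirichlet Follow-the-Leader cannot, even for coin flips. We show that the promise can be kept for any finite number $K$ of classes, and we determine its cost up to logarithms. Our forecaster turns the integration by parts behind Dirichlet count deletion into a flow that carries probability straight toward the unknown truth. Its risk is nonincreasing for every distribution and every bounded proper loss, and its error is stochastically nonincreasing in every norm. After $n$ observations, its excess risk is

$$O\big(K\sqrt{\log K/n}\big)\ \text{ for bounded proper losses},\qquad O\big(\beta K^2\log K/n\big)\ \text{ for $\beta$-smooth ones}.$$

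Every monotone forecaster must pay $\Omega(K/\sqrt n)$ and, for Brier loss, $\Omega(K^2/n)$ when $n\ge K^2$. The unconstrained rates are $\sqrt{K/n}$ and $1/n$. Monotonicity likewise raises the optimal pseudo-U-calibration rate from $\Theta(\sqrt{KT})$ to $\widetilde\Theta(K\sqrt T)$. With infinitely many classes, a monotone forecaster learns nothing.

## 1 Introduction

A public forecast is used by agents with different objectives, each represented by a proper loss (Kleinberg et al., 2023). Dewasurendra (2026) showed that a single rule serves all of them at the optimal worst-case regret rate. Given class counts $c$, his Dirichlet Follow-the-Leader announces a draw from $\operatorname{Dir}(c)$. On i.i.d. data, this rule has excess risk $O(\sqrt{K/n})$ for every bounded proper loss and $O(1/n)$ for Brier loss.

Some agents would nevertheless prefer that it had seen less data. Let a coin have bias $1/4$, and consider an agent who acts when the forecast exceeds $1/3$. Acting is a mistake. Under Dirichlet Follow-the-Leader it has probability $1/4$ after one flip, and $\frac1{16}+\frac38\cdot\frac23=\frac5{16}$ after two. We ask whether a multiclass forecaster can avoid harming any agent, and how much accuracy it must give up.

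Our starting point is Dewasurendra's count-deletion identity. If $d_\alpha$ is the density of independent Gamma variables with shapes $\alpha$, then $\partial_jd_\alpha=d_{\alpha-e_j}-d_\alpha$ for $\alpha_j>1$. Integrating against the homogeneous Bayes risk gives that identity. We use the same derivative as an update rule. Suppose that observing class $j$ changes the density of the unnormalized forecast by $-\partial_j\rho$, where $\rho\ge0$ does not depend on $j$. Under the true distribution $p$, the average change is

$$-\sum_jp_j\partial_j\rho=-\partial_p\rho .$$

This moves mass in direction $p$, although the forecaster does not know $p$, and no agent is hurt by such a move. The difficulty is that repeated updates are deconvolutions, which make the density negative near the boundary. We stop them just before this happens.

The paper has three results.

- An explicit, horizon-free forecaster is monotone for all agents at every sample size. A version tuned to the horizon also has regret $\widetilde O(K\sqrt T)$ on arbitrary sequences.
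- Its dependence on $K$ is necessary up to logarithms. The lower bound needs only two-action agents, and it tolerates a fixed burn-in and risk increases of order $n^{-1/2}$.
- On a countably infinite alphabet, monotonicity forces the law of the forecast to be the same at every sample size.

Monotonicity here is exact and holds for each $p$ separately. Expectations are over the sample and the forecaster's randomness, with no prior on $p$.

## 2 Setting and algorithm

Let $K\ge2$. Outcomes are vertices $e_1,\dots,e_K$ of the simplex $\Delta_K$. Write $P_n\in\Delta_K$ for the possibly random forecast issued after $n\ge0$ outcomes, and $|x|=\sum_{i=1}^Kx_i$. The letter $C$ denotes universal constants.

A measurable loss $\ell$ has loss vectors $\ell_q=(\ell(q,e_j))_j$. It is *proper* if $\langle p,\ell_p\rangle\le\langle p,\ell_q\rangle$ for all $p,q$. Let $\mathcal L$ contain the proper losses with values in $[-1,1]$. A differentiable loss is *$\beta$-smooth* if each $\ell(\cdot,e_j)$ exceeds its linearization at any $p$ by at most $\frac\beta2\|\cdot-p\|_2^2$. For outcomes drawn i.i.d. from $p$, the excess risk is

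$$\mathcal E_n(p,\ell)=\mathbb E_p\langle p,\ell_{P_n}-\ell_p\rangle .$$

For a fixed outcome sequence, the pseudo-U-calibration error is

$$\operatorname{PUCal}_T=\sup_{\ell\in\mathcal L}\Big\{\mathbb E\sum_{t=1}^T\ell(P_{t-1},y_t)-\min_q\sum_{t=1}^T\ell(q,y_t)\Big\}.$$

Brier loss is $\frac12\|q-e_j\|_2^2$. For $z\in[-1,1]^K$, the *two-action agent* $z$ acts when $\langle z,q\rangle>0$, and has the proper loss $\ell^z(q,e_j)=-z_j\mathbf 1\{\langle z,q\rangle>0\}$. Its excess risk is $|\langle z,p\rangle|$ times the probability of the wrong decision.

A forecaster is **monotone** if $\mathcal E_{n+1}(p,\ell)\le\mathcal E_n(p,\ell)$ for all $n$, $p$ and $\ell\in\mathcal L$. It is **radially monotone** if, for all $n$ and $p$, we have $\mathbb E_p\psi(P_{n+1})\le\mathbb E_p\psi(P_n)$ for every measurable $\psi:\Delta_K\to[0,\infty]$ satisfying

$$\psi((1-s)q+sp)\le\psi(q)\qquad(q\in\Delta_K,\ 0<s\le1).\tag{1}$$

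Radial monotonicity implies monotonicity. Indeed, for $q'=(1-s)q+sp$, propriety gives $\langle q',\ell_{q'}-\ell_q\rangle\le0\le\langle q,\ell_{q'}-\ell_q\rangle$, and hence $\langle p,\ell_{q'}-\ell_q\rangle\le0$. Condition (1) also holds for every norm of $q-p$, for both Kullback–Leibler divergences, and for the indicator that any of these exceeds a threshold. All of these errors are therefore stochastically nonincreasing.

The forecaster has integer parameters $H\ge A\ge2\log K$, so $A\ge2$. On $O=(0,\infty)^K$, define

$$\gamma(u)=\frac{u^Ae^{-u}}{A!},\qquad g(x)=\prod_i\gamma(x_i),\qquad g_c(x,a)=\prod_j(1-a\partial_j)^{c_j}g(x).$$

Introduce a dummy coordinate $x_0=A/10$, $c_0=0$, and set

$$B_n=20\sqrt{A\max\{n+1,H\}},\qquad\theta_n(c,x)=\min_{0\le i\le K}\frac{x_i}{c_i+B_n}.$$

For a count vector with $|c|=n-1$, let

$$\rho_c(x)=n\int_0^{\theta_n(c,x)}g_c(x,a)\,da\quad\text{on }O,\qquad\rho_c=0\quad\text{elsewhere}.\tag{2}$$

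Throughout, a term multiplied by a zero count is read as zero.

> **Algorithm 1 (Stopped Gamma deconvolution).** After $n$ outcomes with counts $c$, draw $X$ from the density $k_c$ and announce $P_n=X/|X|$. Here $k_0=g$ and
> $$k_c=g-\sum_j\frac{c_j}{n}\,\partial_j\rho_{c-e_j}\qquad(n\ge1).\tag{3}$$

The first forecast has law $\operatorname{Dir}(A+1,\dots,A+1)$. We prove below that every $k_c$ is a probability density.

**Theorem 1 (Simultaneous monotonicity).** *Algorithm 1 is radially monotone for all allowed $A,H$.*

*(a) With $H=A=\lceil2\log K\rceil$, for all $p$ and $n\ge1$,*
$$\mathbb E_p\|P_n-p\|_1^2\le CK^2\log K/n .$$
*Moreover, $\mathcal E_n(p,\ell)\le CK\sqrt{\log K/n}$ for all $\ell\in\mathcal L$, and $\mathcal E_n(p,\ell)\le C\beta K^2\log K/n$ if $\ell$ is $\beta$-smooth.*

*(b) With $A=\lceil4\log(KT)\rceil$ and $H=\max\{A,T+1\}$, every outcome sequence has $\operatorname{PUCal}_T\le CK\sqrt{T\log(KT)}$.*

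**Theorem 2 (The price).** *There is a universal $\kappa>0$ with the following property. Let $0\le m<n$, and suppose a forecaster satisfies*
$$\mathcal E_n(p,\ell^z)\le\mathcal E_m(p,\ell^z)+\frac{\kappa}{\sqrt{n(m+1)}}\qquad\text{for all }p,z.$$
*Put $\xi=\min\{1/(m+1),\,K/\sqrt{n(m+1)}\}$. Then some $z$, and some $p$ supported on at most three classes, satisfy*
$$\mathcal E_n(p,\ell^z)\ge\kappa\xi,\qquad\mathcal E_n(p,\mathrm{Brier})\ge\kappa\xi^2 .$$
*Every monotone forecaster has $\operatorname{PUCal}_T\ge\kappa\min\{T,K\sqrt T\}$ on some sequence.*

**Theorem 3 (Infinitely many classes).** *Let the classes be the positive integers, and let $m<n$. If $\mathcal E_n(p,\ell^z)\le\mathcal E_m(p,\ell^z)$ for all $p,z$, then $P_n$ and $P_m$ have the same law under every $p$.*

## 3 A flux identity for every proper loss

Call $w:\mathbb R^K\to\mathbb R$ *regular* if it is locally Lipschitz, vanishes outside $O$, and $|w|+\|\nabla w\|$ is bounded almost everywhere by a polynomial times $e^{-|x|}$. The functions (2) are regular, because $g_c$ is a polynomial times $e^{-|x|}$ and $\max\{\theta_n,0\}$ is bounded and Lipschitz.

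Let $w$ be regular and $v\in\Delta_K$. Then $\int\partial_vw=0$. If also $w\ge0$, and $F\ge0$ is bounded, measurable and nonincreasing in direction $v$ on $O$, then

$$\int F\,\partial_vw\ge0.\tag{4}$$

To see this, restrict to a line in direction $v$. Each superlevel set of $F$ is an initial interval of the line's intersection with $O$. The integral of $w'$ over it is the value of $w$ at its right endpoint, or zero if it is unbounded. Now integrate over levels and lines.

**Lemma 4 (Flux criterion).** *Suppose the $\rho_c$ are regular and $\rho_0\ge0$. Suppose that for all $|c|=n\ge1$, almost everywhere,*
$$k_c\ge0\qquad\text{and}\qquad\rho_c\ge\sum_j\frac{c_j}n\rho_{c-e_j}.\tag{5}$$
*Then (3) defines a radially monotone forecaster.*

*Proof.* Regularity gives $\int k_c=1$. Let $N_n$ be the count vector of $n$ draws from $p$. For any function $h$,
$$\mathbb E_p\Big[\frac{N_{n,j}}n\,h(N_n-e_j)\Big]=p_j\,\mathbb E_ph(N_{n-1}).$$
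Put $\bar\rho_n=\mathbb E_p\rho_{N_n}$ and $\bar\rho_{-1}=0$. Averaging (3) and (5) gives
$$\mathbb E_pk_{N_n}=g-\partial_p\bar\rho_{n-1},\qquad\bar\rho_n\ge\bar\rho_{n-1}.$$

Let $\psi$ be bounded and satisfy (1). Adding a positive multiple of $p$ to $x$ moves $x/|x|$ straight toward $p$. Thus $F(x)=\psi(x/|x|)$ is nonincreasing in direction $p$, and (4) yields
$$\mathbb E_p\psi(P_{n+1})-\mathbb E_p\psi(P_n)=-\int F\,\partial_p(\bar\rho_n-\bar\rho_{n-1})\le0 .$$
Truncation and monotone convergence cover unbounded $\psi$. ∎

## 4 Boundary analysis

Fix $|c|=n$. Write $B=B_n$, $\bar a=A/(10B)$ and $\varepsilon=4A/B$. The definition of $B_n$ gives

$$B\ge20A,\qquad\varepsilon\le\tfrac15,\qquad(n+1)\varepsilon\le\tfrac B{100},\qquad1\le\tfrac{B_{n+1}}B\le1+\tfrac1{2(n+1)}.\tag{6}$$

The definition of $g_c$ gives $g_c(x,0)=g(x)$ and

$$a\,\partial_jg_{c-e_j}=g_{c-e_j}-g_c\quad(c_j\ge1),\qquad\partial_ag_c=-\sum_jc_j\partial_jg_{c-e_j}.\tag{7}$$

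Call $(x,a)$ *admissible* if $0<a\le\bar a$ and $x_i\ge a(c_i+B/2)$ for $1\le i\le K$.

**Lemma 5 (Deconvolution estimates).** *Let $(x,a)$ be admissible, and put $u=x-\frac a{1+a}c$. Then*
$$0<g_c\le e^{A/100}g(u),\qquad\Big|\frac{g_{c-e_j}}{g_c}-1\Big|\le\varepsilon\quad(c_j\ge1),\qquad|a\,\partial_a\log g_c|\le n\varepsilon.\tag{8}$$
*If also $x_j\le a(c_j+B+1)$ for some $j\ge1$, then $u_j\le A$ and*
$$g_c\le e^{-A/2}(a/\bar a)^A\prod_{i\ne j}\gamma(u_i).\tag{9}$$

*Proof.* Let $r_1,\dots,r_A$ be the roots of $(1-\frac d{dt})^mt^A=t^A-mAt^{A-1}+\cdots$. Their mean is $m$. They are real, since Rolle's theorem for $e^{-t}Q$ shows that $Q-Q'$ is real-rooted whenever $Q$ is.

We bound the roots by the barrier argument of Batson, Spielman and Srivastava (2012). Beyond the roots of $Q$, the function $\Phi=Q'/Q$ is decreasing and convex. Suppose $t$ lies there and $\Phi(t)\le\tau<1$. Then $Q-Q'=Q(1-\Phi)$ has no root in $[t,\infty)$. At $s=t+1/(1-\tau)$, its logarithmic derivative is
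$$\Phi(s)-\frac{\Phi'(s)}{1-\Phi(s)}\le\Phi(s)-(s-t)\Phi'(s)\le\Phi(t)\le\tau .$$
Start from $Q=t^A$ at $t=A/\tau$, iterate $m$ times, and optimize $\tau$. For $m\le n$, this gives
$$\max_ir_i\le(\sqrt m+\sqrt A)^2\le m+0.15B .$$

With $b=a/(1+a)$, direct differentiation shows that
$$\gamma_m(t):=\Big(1-a\frac d{dt}\Big)^m\gamma(t)=\frac{(1+a)^me^{-t}}{A!}\prod_{i=1}^A(t-br_i).$$
For $t\ge a(m+B/2)$, each factor is at least $0.35aB$. Hence $\gamma_m>0$ and $|a\gamma_m'/\gamma_m|\le3A/B\le0.15$. Since $\gamma_m/\gamma_{m-1}=1-a\gamma_{m-1}'/\gamma_{m-1}$, the second estimate in (8) follows. The third then follows from (7).

The arithmetic–geometric mean inequality and $\log(1+a)-b\le a^2/2$ give $\gamma_m(t)\le e^{ma^2/2}\gamma(t-bm)$. Multiply over coordinates and use $na^2\le A/100$ to obtain the first estimate.

For (9), note that $u_j\le a(B+1)+a^2n\le2aB\le A$. Therefore $\gamma(u_j)\le(eu_j/A)^A\le(e/5)^A(a/\bar a)^A$. Finally, $e^{1/100}\cdot e/5\le e^{-1/2}$. ∎

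**Lemma 6 (Valid fluxes).** *The functions (2) satisfy the hypotheses of Lemma 4.*

*Proof.* Clearly $\rho_0\ge0$. Let $n\ge1$, and discard the null set where any minimum below has a tie. Let $j$ attain $\theta=\theta_n(c,x)$, and put $D=c_j+B-1$. Set $\theta^+=\theta_n(c-e_j,x)$, or $\theta^+=\theta$ if $c_j=0$. Then
$$\theta\le\theta^+\le\theta(1+1/D),$$
and $(x,a)$ is admissible for $0<a\le\theta^+$. For $i\ne j$ with $c_i\ge1$, the function $\theta_n(c-e_i,\cdot)$ agrees locally with $\theta$ and does not depend on $x_i$. We suppress the argument $x$. By (6),
$$c_j(1+2\varepsilon)\le c_j+B/50\le D-0.9B.\tag{10}$$

*Positivity.* Differentiating (2) and using (7) gives
$$k_c=g_c(\theta)-c_j\int_\theta^{\theta^+}\partial_jg_{c-e_j}\,da-c_j\,g_{c-e_j}(\theta^+)\,\partial_j\theta^+ .$$
This is positive if $c_j=0$. Otherwise $0\le\partial_j\theta^+\le1/D$. On $[\theta,\theta^+]$, (7) and (8) give $|\partial_jg_{c-e_j}|\le\varepsilon g_c/a$ and $g_c(a)\le e^{0.01B/D}g_c(\theta)$. The subtracted terms therefore total at most
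$$g_c(\theta)\,e^{0.01B/D}\,\frac{c_j(1+2\varepsilon)}D\le g_c(\theta)\,e^{0.01B/D}\Big(1-\frac{0.9B}D\Big)\le g_c(\theta).$$

*Growth of the flux.* By (7), $\sum_ic_ig_{c-e_i}=(n+1)g_c-\partial_a(ag_c)$. With $\theta^-=\theta_{n+1}(c,x)\le\theta$, it follows that
$$\rho_c-\sum_i\frac{c_i}n\rho_{c-e_i}=\theta g_c(\theta)-R,\qquad R=(n+1)\int_{\theta^-}^\theta g_c\,da+c_j\int_\theta^{\theta^+}g_{c-e_j}\,da .$$
Let $i$ attain the minimum defining $\theta^-$.

If $i\ne j$, then $\theta^+\le x_i/(c_i+B)\le\theta^-\big(1+\frac1{2(n+1)}\big)$. Thus $g_c\le e^{\varepsilon/2}g_c(\theta)$ on $[\theta^-,\theta^+]$, and
$$R\le(n+1)(\theta^+-\theta^-)(1+\varepsilon)e^{\varepsilon/2}g_c(\theta)\le\theta g_c(\theta).$$

If $i=j$, then $\theta/\theta^-\le1+\frac B{2(n+1)D}$. Now $g_c\le e^{0.1B/D}g_c(\theta)$ on $[\theta^-,\theta^+]$, and (10) gives
$$\frac R{\theta g_c(\theta)}\le e^{0.1B/D}\,\frac{B/2+c_j(1+\varepsilon)}D\le e^{0.1B/D}\Big(1-\frac{0.4B}D\Big)\le1 .\qquad∎$$

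Lemmas 4 and 6 establish the monotonicity claim of Theorem 1.

## 5 Accuracy and worst-case regret

Let $J(x)$ attain $\theta=\theta_n(c,x)$, and put $V(x)=|x|/\theta-n$. The vector $x/\theta-c$ is nonnegative and has total mass $V$. So the forecast is the empirical distribution after adding $V$ fictitious counts.

**Lemma 7 (Fictitious counts).** *For $n\ge0$ and $X\sim k_c$, we have $\mathbb EV^2\le CK^2B^2$ and $\Pr(J\ne0)\le Ke^{-A/2}$. On $\{J=0\}$, $k_c=g_c(\cdot,\bar a)$.*

*Proof.* For $i\ge1$, let $w_i=c_i\int_\theta^{\theta_n(c-e_i,x)}g_{c-e_i}\,da$. This function is regular and nonnegative, and it vanishes unless $J=i$. By (7),
$$k_c=k^*-\sum_i\partial_iw_i,\qquad k^*=g_c(\theta)-\frac{c_J}{c_J+B}\,g_{c-e_J}(\theta).$$
Hence $\int k^*=1$, and $k^*=k_c=g_c(\cdot,\bar a)$ on $\{J=0\}$. By (6) and (8),
$$0\le k^*\le\frac{2B}{c_J+B}\,g_c(\theta).$$
On $\{J=i\}$, $V$ agrees with $V_i=\big((c_i+B)|x|/x_i-n\big)_+$, which is nonincreasing in $x_i$. Apply (4) to $w_i$ and $\min\{V_i^2,M\}$, and let $M\to\infty$. This shows that $\int V^2k_c\le\int V^2k^*$. With $u$ as in Lemma 5 at $a=\theta$, we also have $V\le|u|/\theta$.

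Let $S\sim\mathrm{Gamma}(K(A+1),1)$, so that $\mathbb ES^A\le(2KA)^A$. On $\{J=0\}$, Hölder's inequality and (8) give
$$\int_{J=0}V^2k^*\le\bar a^{-2}\big(e^{A/100}\,\mathbb ES^A\big)^{2/A}\le CK^2B^2 .$$

On $\{J=j\}$ with $j\ge1$, substitute $x_j=a(c_j+B)$ for $0<a<\bar a$. The Jacobian cancels the denominator in the bound on $k^*$. By (9),
$$\int_{J=j}k^*\le2Be^{-A/2}\int_0^{\bar a}(a/\bar a)^A\,da\le e^{-A/2},$$
$$\int_{J=j}V^2k^*\le2Be^{-A/2}\,\mathbb E(A+S)^2\int_0^{\bar a}\frac{(a/\bar a)^A}{a^2}\,da\le CK^2B^2e^{-A/2}.$$
Sum over $j$ and use $Ke^{-A/2}\le1$. The probability bound transfers to $k_c$ because $k_c$ and $k^*$ give $\{J=0\}$ the same mass. ∎

**Proof of Theorem 1(a).** We have $\|P_n-c/n\|_1\le2V/n$. For $n\ge A$, Lemma 7 bounds the mean square of this distance by $CK^2A/n$. For $n<A$, that bound is trivial. Combining it with $\mathbb E_p\|N_n/n-p\|_1^2\le K/n$ proves the first claim.

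Propriety gives
$$0\le\langle p,\ell_q-\ell_p\rangle\le\langle p-q,\ell_q-\ell_p\rangle\le2\|q-p\|_1,$$
which proves the bound for $\mathcal L$. If $\ell$ is smooth, continuity makes the third expression $o(\|q-p\|)$. The excess risk then has zero derivative at $p$ in every feasible direction, so it is at most $\frac\beta2\|q-p\|_2^2$. ∎

**Proof of Theorem 1(b).** If $A>T+1$, the trivial bound $2T$ suffices. Otherwise $B=20\sqrt{A(T+1)}$ and $a=\bar a$ are constant for $n\le T$.

Fix $\ell\in\mathcal L$, and let $\phi(x)=\min_q\langle x,\ell_q\rangle$ for $x\ge0$. This function is concave, homogeneous and 1-Lipschitz in $\ell_1$. The vector $\ell_{x/|x|}$ is a supergradient, so $\partial_j\phi(x)=\ell(x/|x|,e_j)$ almost everywhere. Define
$$\Omega_c=\{x:x_i>a(c_i+B)\text{ for }1\le i\le K\},\qquad\Psi(c)=\frac1a\int_{\Omega_c}\phi(x)\,g_c(x,a)\,dx .$$
Up to a null set, $\Omega_c=\{J=0\}$. Thus Lemma 7 gives
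$$|\Psi(c)-\phi(c)|\le\mathbb EV+TKe^{-A/2}\le CKB.\tag{11}$$

The set $\Sigma=\Omega_c\setminus\Omega_{c+e_j}$ is a slab of width $a\le1$. Let $\Sigma'$ be its face $x_j=a(c_j+B+1)$. Since $g_{c+e_j}=g_c-a\partial_jg_c$, integration by parts gives
$$\Psi(c+e_j)-\Psi(c)=\int_{\Omega_{c+e_j}}(\partial_j\phi)\,g_c+\int_{\Sigma'}\phi\,g_c-\frac1a\int_\Sigma\phi\,g_c .$$
Use (9) and $|\phi(x)|\le|u|+T$. On each slice of $\Sigma$ with $x_j$ fixed, the integral of $(1+|\phi|)g_c$ is at most $C(KA+T)e^{-A/2}$. Also, $k_c=g_c$ on $\Omega_c$, and $k_c$ has mass at most $Ke^{-A/2}$ elsewhere. Therefore
$$\big|\mathbb E\,\ell(P_n,e_j)-\Psi(c+e_j)+\Psi(c)\big|\le C(KA+T)e^{-A/2}.$$

Sum along the outcome sequence. The potential telescopes, and the errors total at most $CA$ because $e^{-A/2}\le(KT)^{-2}$. The benchmark is $\phi$ evaluated at the final counts. Applying (11) at both endpoints bounds the regret by $CKB$. ∎

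## 6 Lower bounds

**Proof of Theorem 2.** First let $K\ge200$, and set
$$\delta=\frac1{32(m+1)},\qquad h=\frac14\sqrt{\frac{m+1}n},\qquad\eta=\frac{200}K .$$
Let $\mu$ be the law of $P_m$ after $m$ copies of $e_K$. For $q\in\Delta_K$, write $v=q_1+q_2$ and $r=q_3+\dots+q_{K-1}$. By averaging, we can relabel the first $K-1$ classes so that
$$\mathbb E_\mu\frac v{v+r}\le\frac2{K-1},\qquad\text{where }0/0=0 .$$
Define two agents and two distributions by
$$2\langle z^\pm,q\rangle=\pm(q_1-q_2)+hv-\eta r,\qquad p^\pm=(1-\delta)e_K+\delta\big((\tfrac12\mp h)e_1+(\tfrac12\pm h)e_2\big).$$
Then $\langle z^\pm,p^\pm\rangle=-h\delta/2$, so acting is a mistake for $z^\pm$ under $p^\pm$.

If either agent acts, then $2v>\eta r$, and so $v/(v+r)>\eta/3$. By Markov's inequality, this has $\mu$-probability at most $1/32$. Under $p^\pm$, the first $m$ outcomes all equal $e_K$ except with probability at most $m\delta\le1/32$. Thus $z^\pm$ acts on $P_m$ with probability at most $1/16$.

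Since $h\delta=1/(128\sqrt{n(m+1)})$, the hypothesis lets this probability grow by at most $256\kappa$. For $\kappa\le2^{-12}$, agent $z^\pm$ therefore acts on $P_n$ with probability at most $1/8$ under $p^\pm$.

We have $n\,\mathrm{KL}(p^+\|p^-)\le16n\delta h^2=1/32$. By Pinsker's inequality, the two laws of $P_n$ are within $1/8$ in total variation. So under $p^+$, with probability at least $1/2$, neither agent acts. Adding their two inequalities gives $hv\le\eta r$ on this event.

Let $\lambda=\min\{1,h/\eta\}$, and consider the agent $\langle z,q\rangle=\lambda v-r$. It declines to act on the same event, although $\langle z,p^+\rangle=\lambda\delta>0$. Its excess risk is at least $\lambda\delta/2$.

On the simplex, $\lambda v-r=(1+\lambda)v+q_K-1$, which is 3-Lipschitz in Euclidean norm. The event therefore also forces $\|P_n-p^+\|_2\ge\lambda\delta/3$, and the Brier excess risk is at least $(\lambda\delta)^2/36$. Both claims follow from $\lambda\delta\ge\xi/25600$.

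For $K<200$, we have $\xi\le200/\sqrt n$, and the usual two-point argument suffices. Take $p=(\frac12\pm h)e_1+(\frac12\mp h)e_2$ with $h=1/(8\sqrt n)$. The two sample laws are within $1/2$ in total variation. Under one of them, the agent $z=e_1-e_2$ errs with probability at least $1/4$. Each error costs $2h$ and implies $\|P_n-p\|_2\ge h$.

Finally, on i.i.d. outcomes a monotone forecaster has expected regret at least $\sum_{n<T}\mathcal E_n\ge T\mathcal E_T$. Apply the first claim with $m=0$ and $n=T$, and choose a sequence whose regret is at least the average. ∎

**Proof of Theorem 3.** For bounded $z$, write $\pi_n(p,z)=\Pr_p(\langle z,P_n\rangle>0)$. After rescaling $z$, the hypothesis gives $\pi_n(p,z)\le\pi_m(p,z)$ whenever $\langle z,p\rangle<0$. We show that this sign condition can be dropped.

Fix any $p$, any bounded $z$, $\delta\in(0,1)$ and $M>\|z\|_\infty/\delta$. Put $p^j=(1-\delta)p+\delta e_j$ and $z^j=z-Me_j$. Then $\langle z^j,p^j\rangle<0$. Coupling samples from $p^j$ and $p$ gives
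$$\pi_n(p,z^j)\le\pi_m(p,z^j)+(n+m)\delta .$$
Every probability vector $q$ has $q_j\to0$, so $\mathbf 1\{\langle z^j,q\rangle>0\}\to\mathbf 1\{\langle z,q\rangle>0\}$. Letting $j\to\infty$ and then $\delta\to0$ yields $\pi_n(p,z)\le\pi_m(p,z)$.

Apply this to $\pm(z-t\mathbf 1)$ for all real $t$. The distribution functions of $\langle z,P_n\rangle$ and $\langle z,P_m\rangle$ then agree at their common continuity points. By the Cramér–Wold theorem, $P_n$ and $P_m$ have the same finite-dimensional marginals, and hence the same law. ∎

## 7 Related work and interpretation

**U-calibration.** Kleinberg et al. (2023) proved an $O(K\sqrt T)$ bound, which Luo et al. (2024) improved to the optimal $\Theta(\sqrt{KT})$. Frongillo et al. (2026a) and Dewasurendra (2026) added adaptation to smooth losses. Frongillo et al. (2026b) used count deletion to show that $\operatorname{Dir}(c+\mathbf 1)$ is within $O(K\log T)$ of minimax regret for each proper loss. These guarantees are cumulative and do not compare successive sample sizes. Under monotonicity, the original order $K\sqrt T$ turns out to be correct up to logarithms.

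**Monotone learning.** The question of whether learning curves can be made monotone goes back to Devroye et al. (1996) and was revived by Viering et al. (2019). Pestov (2022) constructed a consistent monotone binary classifier. The closest earlier result is that of Bousquet et al. (2022), who make any multiclass learner monotone for zero-one loss, with an overhead independent of the number of labels. They allow features, which we do not, but their learner serves one known loss. Theorem 2 rules out a label-independent overhead when the loss is unknown.

Sellke and Yin (2025) prove Kullback–Leibler monotonicity for several maximum likelihood estimators. They also review the classical convexity argument, by which the empirical distribution is monotone for convex error measures. That argument does not cover decision thresholds or tail probabilities.

**Borrowed tools.** The integration by parts was suggested by Dewasurendra's Lemma 2. The polynomials in Lemma 5 are Laguerre polynomials, and the bound on their roots is known. Theorem 2 combines Le Cam's two-point method with a quantitative form of the classical fact that unbiased tests are similar on the boundary. The small, distant contamination in Theorem 3 follows Bahadur and Savage (1956).

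**Why the price is $\sqrt K$.** Informally, a forecast that only moves toward the truth keeps the direction of its initial error. It must therefore divide its noise among the classes before learning which ones are frequent. Any pair of classes could turn out to need noise of order $n^{-1/2}$, so all $K$ classes must carry that much. Dirichlet Follow-the-Leader instead gives class $j$ noise of order $\sqrt{p_j/n}$, which totals at most $\sqrt{K/n}$. Monotonicity forbids this reallocation.

## 8 Limitations and conclusion

Our statistical bounds differ by a factor $\sqrt{\log K}$ for bounded losses and $\log K$ for Brier loss. The regret bound needs the horizon and is within $\sqrt{\log(KT)}$ of the lower bound. We do not claim logarithmic adversarial regret for smooth losses, or optimal dependence on the burn-in $m$. The densities are explicit, but we have not analyzed the cost of sampling from them.

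For every finite alphabet, one forecaster can make additional data harmless to all agents. Doing so raises the sample size needed for a small excess risk $\epsilon$ from order $K/\epsilon^2$ to order $K^2/\epsilon^2$, up to a factor $\log K$. On an infinite alphabet, the same requirement prevents learning altogether.
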